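\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem*{hyp}{Hypotheses (H)}

\begin{document}

\title{Fenichel's Uniformity Principle for Infinite Multiagent Systems via One-Sided Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
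\maketitle

\begin{abstract}
We prove that, under arbitrary switching, attractivity implies uniform exponential stability for every bounded family of operators on $L^\infty([0,1],\R^d)$ that is invariant under relabellings of the agents. No compactness or positivity is required. We deduce the same implication for the diameter of nonlinear consensus dynamics with a continuum of agents, whose directed interactions have bounded total weight and are chosen window by window in a relabelling-invariant set. We also characterise the relabelling-invariant conditions on window averages that force consensus for all bounded signals. Without symmetry, the implication holds for finitely many bounded generators driven by a shift-invariant, weak-$^\star$ compact class of signals. It fails for general weak-$^\star$ compact classes of graphons, and for the variance.
\end{abstract}

\section{Introduction}

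Deciding whether agents that communicate intermittently will come to an agreement is one of the founding problems of network control. Following \cite{Jadbabaie,Olfati}, Moreau \cite{Moreau} showed that finitely many agents with bounded weights reach consensus exponentially fast as soon as their interaction graph is uniformly rooted on average; see \cite{Bentaibi} for a recent refinement. The constants in such estimates may degenerate as the population grows. This has motivated the study of models with a continuum of agents, coupled through graphons \cite{Medvedev} or through the measure-valued kernels that describe sparse networks \cite{KuehnXu,JPS}. Sufficient conditions for exponential consensus are known for constant graphons \cite{Boudin} and for time-dependent ones \cite{BPDS}.

In \cite{BS}, Bonnet-Weill and Sigalotti approached the finite-dimensional problem through the \emph{uniformity principle} of Fenichel \cite{Fenichel}. For a linear system whose signals form a compact and shift-invariant class, this principle upgrades the convergence of each trajectory to a common exponential bound. They used it to treat two persistence conditions, based on the scrambling coefficient and on the algebraic connectivity, and expressed the hope that their approach would extend to meanfield and graphon models. The obstacle is that Fenichel's argument needs a compact unit ball. Its conclusion is false in general Banach spaces, where uniform stability under switching is instead characterised by Lyapunov functionals \cite{Hante,Briat}. The closest positive result we know is due to Lotz \cite{Lotz}. It implies that a \emph{single} operator on $L^\infty$ whose powers converge strongly to zero has spectral radius less than one.

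\medskip

The purpose of this article is to establish Fenichel's principle for infinite populations. Our guiding model is
\begin{equation}
\label{eq:Model}
\dot x_i(t)=\int_I \phi(|x_i(t)-x_j(t)|)\,(x_j(t)-x_i(t))\,a(t,i,\dd j),
\end{equation}
where the labels range over $I:=[0,1]$ and the measure $a(t,i,\cdot)$ describes whom agent $i$ listens to. We start from the observation that the usual persistence conditions are \emph{label-free}: whether a network satisfies them on a time window does not depend on the names of the agents.

Our main result, Theorem~\ref{thm:Linear}, shows that this symmetry replaces the compactness of both the states and the signals. For any bounded label-free family of operators on $L^\infty(I,\R^d)$, if all switched trajectories tend to zero, then they do so at a common exponential rate. The proof rests on a one-sided compactness property of $L^\infty$ (Proposition~\ref{prop:Compact}): along a subsequence of any bounded sequence, later terms are uniformly close to averages of relabellings of earlier ones. This allows us to splice longer and longer slow trajectories into a single one that does not converge. Theorem~\ref{thm:Nonlinear} transfers the result to the diameter of solutions of \eqref{eq:Model}.

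In Theorem~\ref{thm:Criterion}, we determine which label-free conditions on window averages force consensus for all bounded signals. They are exactly those under which an explicit quantity, the \emph{cohesion coefficient}, is bounded away from zero. The criterion requires neither balance nor a bounded density. It contains Moreau's condition and the graphon versions of both conditions of \cite{BS}, whereas the diameter estimate of \cite{BPDS} requires the instantaneous graphons to be scrambling sufficiently often. Lastly, Theorem~\ref{thm:Modes} dispenses with symmetry when there are finitely many bounded generators, driven by a shift-invariant and weak-$^\star$ compact class of signals. It thereby extends the above consequence of Lotz's theorem to time-varying systems.

Some such structure is needed. We show that the literal transposition of the principle to weak-$^\star$ compact classes of graphons is false. We also show that, among monotone relabelling-invariant norms, only those equivalent to the supremum norm obey the label-free principle. We stress that our results concern classes of signals, and that the constants in Theorems~\ref{thm:Linear}, \ref{thm:Nonlinear} and~\ref{thm:Modes} are not explicit.

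\medskip

Section~\ref{sec:Prelim} gathers preliminary material on \eqref{eq:Model} and on relabellings. Theorems~\ref{thm:Linear} and~\ref{thm:Nonlinear} are proved in Section~\ref{sec:LabelFree}, Theorem~\ref{thm:Criterion} in Section~\ref{sec:Criterion}, and Theorem~\ref{thm:Modes} in Section~\ref{sec:Modes}. Section~\ref{sec:Counter} contains the counterexamples.

\section{Preliminaries}
\label{sec:Prelim}

\subsection{Multiagent dynamics with a continuum of agents}

All subsets of $I$ are Borel, and $|S|$ denotes the Lebesgue measure of $S$. We write $X:=L^\infty(I,\R^d)$, with norm $\|\cdot\|$, and $\Lcal(X)$ for its bounded operators. The mean of $x\in X$ is $\bar x$, and $\Pi x:=x-\bar x$. The \emph{diameter} and the \emph{variance} are
\[
\Dcal(x):=\esssup_{i,j\in I}|x_i-x_j|,\qquad \Vcal(x):=\int_I|x_i-\bar x|^2\dd i,
\]
so that $\|\Pi x\|\le\Dcal(x)\le2\|\Pi x\|$.

A \emph{kernel} is a Borel family $(A(i,\cdot))_{i\in I}$ of nonnegative measures on $I$ such that, whenever $|S|=0$, one has $A(i,S)=0$ for almost every $i$. Its \emph{degree} is $\sup_iA(i,I)$, and it acts on functions by $(Af)_i:=\int_If_j\,A(i,\dd j)$. Graphons are the kernels with a density valued in $[0,1]$. An $N$-agent network with arbitrary weights $w_{pq}\ge0$ is represented by the \emph{step kernel} with density $Nw_{pq}$ on $I_p\times I_q$, where $I_1,\dots,I_N$ partition $I$ into equal intervals. Estimates that are uniform over a class of kernels are therefore independent of $N$ for the finite networks in that class.

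\begin{hyp}\hfill
\begin{enumerate}
\item[$(i)$] A signal is a family of kernels $(a(t))_{t\ge0}$, jointly Borel in $(t,i)$. In each class of signals that we consider, all degrees are bounded by a common constant $M>0$.
\item[$(ii)$] The function $\phi:\R_+\to(0,+\infty)$ is locally Lipschitz, and $\phi(0)=1$.
\end{enumerate}
\end{hyp}

These hypotheses are in force throughout. The normalisation of $\phi(0)$ amounts to a change of time unit.

We represent an initial datum $x^0\in X$ by a Borel map valued in its essential range, and solve \eqref{eq:Model} for every $i$. By the condition on null sets, the class of $x(t)$ in $X$ depends only on that of $x^0$. When $\phi\equiv1$, the solution is $\Phi_a(t)x^0$, where the classical uniformisation formula gives
\begin{equation}
\label{eq:Series}
\Phi_a(t)=e^{-\Lambda t}\sum_{k\ge0}\ \int\limits_{0<s_1<\dots<s_k<t}\!\!\!K_a(s_k)\cdots K_a(s_1)\,\dd s
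\end{equation}
for any $\Lambda\ge M$. Here $K_a(s)f:=a(s)f+(\Lambda-a(s,\cdot,I))f$, and the integrals are taken pointwise in $i$. The operators $K_a(s)$ are positive and map $\one$ to $\Lambda\one$. Hence $\Phi_a(t)$ is positive and fixes constants, and the comparison principle holds.

For general $\phi$, Picard iteration provides a unique local solution. It also solves the linear system with signal
\[
b(t,i,\dd j):=\phi(|x_i(t)-x_j(t)|)\,a(t,i,\dd j).
\]
It is thus global, and its diameter is nonincreasing. If $\Dcal(x^0)\le\rho$, then
\begin{equation}
\label{eq:Compare}
c_\phi\,a\le b\le C_\phi\,a,
\end{equation}
where $c_\phi\le1\le C_\phi$ are the extreme values of $\phi$ on $[0,\rho]$.

\begin{Def}[Attractive and contracting classes]
A class of signals $\Gcal$ is \textnormal{attractive} if $\Dcal(x(t))\to0$ for every solution of \eqref{eq:Model} with $x^0\in X$ and $a\in\Gcal$. It is \textnormal{exponentially contracting} if for each $\rho>0$ there exist $\alpha,\gamma>0$ such that all these solutions with $\Dcal(x^0)\le\rho$ satisfy
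\[
\Dcal(x(t))\le\alpha e^{-\gamma t}\,\Dcal(x^0)\qquad\text{for all }t\ge0.
\]
\end{Def}

\begin{prop}[Reduction to linear dynamics]
\label{prop:Reduction}
Let $\Gcal$ be a class of signals that is invariant under the time shift by some $\tau>0$.
\begin{enumerate}
\item[$(a)$] If $\Gcal$ is attractive, then $\Dcal(\Phi_a(t)f)\to0$ for all $a\in\Gcal$ and $f\in L^\infty(I,\R)$.
\item[$(b)$] If there is $n\ge1$ such that $\Dcal(\Phi_a(n\tau)f)\le\frac14\Dcal(f)$ for all such $a$ and $f$, then $\Gcal$ is exponentially contracting.
\end{enumerate}
\end{prop}

\begin{proof}
$(a)$ Scalar solutions of \eqref{eq:Model} can be seen as solutions valued in a line of $\R^d$. We compare them with linear ones through a change of unknown in the spirit of the Cole--Hopf transform. Let $\ell\ge1$ be a Lipschitz constant of $\phi$ on $[0,1]$, and set $F_\pm(z):=z\pm2\ell z^2$. If $|z|$ and $|z+h|$ are at most $1/(4\ell)$, then $|F_\pm'(z)|\le2$ and
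\begin{multline*}
\pm\big[F_\pm'(z)\phi(|h|)h-F_\pm(z+h)+F_\pm(z)\big]\\
=\pm F_\pm'(z)(\phi(|h|)-1)h-2\ell h^2\le0.
\end{multline*}
For $\|x^0\|\le1/(4\ell)$, it follows that $F_+(x)$ is a subsolution and $F_-(x)$ a supersolution of the linear system. Hence
\[
\Phi_a(t)F_-(x^0)\le x(t)\le\Phi_a(t)F_+(x^0),
\]
and so $\|x(t)-\Phi_a(t)x^0\|\le2\ell\|x^0\|^2$ for all $t\ge0$. Taking $x^0=sf$ with $s>0$ small, we get $\limsup_t\Dcal(\Phi_a(t)f)\le4\ell s\|f\|^2$. It remains to let $s\to0$.

$(b)$ Fix $\rho>0$, and let $b$ satisfy \eqref{eq:Compare}. With $\Lambda:=2C_\phi M$ and $\theta:=\min\{c_\phi,\frac12\}$, one has $K_b\ge\theta K_a$. Let $\Psi$ be the sum of the terms of order $k\le m$ in the series \eqref{eq:Series} for $\Phi_a(n\tau)$. Then $\Psi\one=p\one$ for a constant $p$, and we fix $m$, depending only on $\Lambda n\tau$, so that $p\ge\frac34$.

The operators $\Phi_a(n\tau)-\Psi$ and $\Phi_b(n\tau)-\theta^m\Psi$ are positive, and map $\one$ to the constants $1-p$ and $1-\theta^mp$ respectively. They multiply diameters by at most these constants, whence
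\begin{align*}
\Dcal(\Phi_b(n\tau)f)&\le\big[1-\theta^mp+\theta^m(\tfrac14+1-p)\big]\Dcal(f)\\
&\le(1-\theta^m/4)\,\Dcal(f).
\end{align*}
Applying this to $f=\langle x^0,e\rangle$ for all unit vectors $e$ yields $\Dcal(x(n\tau))\le(1-\theta^m/4)\Dcal(x^0)$. We conclude by iteration.
\end{proof}

\subsection{Relabellings and one-sided compactness}

A \emph{relabelling} is a measure-preserving Borel bijection $\sigma$ of $I$. We identify it with the isometry $Ux:=x\circ\sigma$ of $X$. By the isomorphism theorem for measures \cite[Theorem~17.41]{Kechris}, two sets of equal positive measure are related by a measure-preserving Borel bijection. Thus two finite partitions of $I$ whose cells have matching measures are related, up to null sets, by a relabelling.

\begin{Def}[Mixings]
A \textnormal{mixing} is a finite convex combination $R\in\Lcal(X)$ of relabellings. For $x\in X$, we denote by $\Hcal(x)$ the norm closure of $\{Rx: R\text{ is a mixing}\}$.
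\end{Def}

Mixings form a semigroup of positive contractions that commute with $\Pi$. In particular, $y\in\Hcal(x)$ implies $\Hcal(y)\subset\Hcal(x)$. Orbits of this kind are classical in majorisation theory \cite{Ryff}, and part $(a)$ below is a commutative analogue of Dixmier's averaging argument.

\begin{prop}[Averaging by mixings]
\label{prop:Average}
Let $x\in X$, and let $S_1,\dots,S_q$ be disjoint sets of positive measure.
\begin{enumerate}
\item[$(a)$] The function obtained from $x$ by replacing it on each $S_l$ with its mean over $S_l$ belongs to $\Hcal(x)$.
\item[$(b)$] Let $\delta\in(0,1)$, and let $S_1',\dots,S_q'$ be disjoint sets with $|S_l'|\ge(1-\delta)|S_l|$. Suppose that $|x-v_l|\le h$ on $S_l'$ for some $v_l\in\R^d$, and that $\|x\|$ and all the $|v_l|$ are at most $r>0$. Then some mixing $R$ satisfies $|Rx-v_l|\le h+3r\delta$ almost everywhere on $S_l$, for every $l$.
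\end{enumerate}
\end{prop}

\begin{proof}
$(a)$ It suffices to treat one set $S$ and, by density, a function $x$ with finitely many values. Identify $S$ with a circle in such a way that the level sets of $x$ become arcs. Let $R_n$ be the average of the $n$ rotations by multiples of $1/n$ of a turn, extended by the identity outside $S$. The proportion of any orbit that lies in a given arc differs from the relative length of that arc by at most $1/n$. Hence $R_nx$ converges uniformly on $S$ to the mean of $x$ over $S$.

$(b)$ There is a relabelling $U$ such that $|Ux-v_l|\le h$ on a fraction $1-\delta$ of each $S_l$. The mean of $Ux$ over $S_l$ is then within $h+2r\delta$ of $v_l$, and we apply $(a)$.
\end{proof}

The next statement is our substitute for the Bolzano--Weierstrass theorem. The order of the indices matters in it.

\begin{prop}[One-sided compactness]
\label{prop:Compact}
Every bounded sequence in $X$ has a subsequence $(x^n)$ such that
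\begin{equation}
\label{eq:OneSided}
\lim_{n\to+\infty}\ \sup_{m>n}\ \dist\big(x^m,\Hcal(x^n)\big)=0.
\end{equation}
\end{prop}

\begin{proof}
Let the sequence take its values in the closed ball of radius $r>0$, and fix $\delta\in(0,1)$. Partition this ball into finitely many Borel cells of diameter at most $\delta$. Pick a point $v_l$ in the $l$-th cell, and let $S_l^n$ be the preimage of that cell under $x^n$.

After an extraction, each sequence $(|S_l^n|)_n$ is monotone. If its limit is zero, it is nonincreasing. If its limit is positive, the ratio of any two late terms is close to one. Discarding finitely many terms, we obtain in both cases
\[
|S_l^n|\ge(1-\delta)|S_l^m|\qquad\text{for all }l\text{ and all }m>n.
\]
Proposition~\ref{prop:Average}$(b)$, applied to those $S_l^m$ that have positive measure, provides a mixing with $\|Rx^n-x^m\|\le(2+3r)\delta$. A diagonal extraction as $\delta\to0$ gives \eqref{eq:OneSided}.
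\end{proof}

\section{Exponential stability for label-free systems}
\label{sec:LabelFree}

Let $\Fcal$ be a nonempty family of bounded operators on $X$, or on a closed relabelling-invariant subspace of $X$. We call it \emph{label-free} if $UTU^{-1}\in\Fcal$ for all $T\in\Fcal$ and all relabellings $U$. Its \emph{trajectories} are the sequences $x(k+1)=T_kx(k)$ with arbitrary $T_k\in\Fcal$.

One should think of $\Fcal$ as the set of propagators of a linear network over one time window. The interactions may be signed or matrix-valued, and the agents may have heterogeneous higher-order dynamics.

\begin{thm}[Uniformity principle for label-free families]
\label{thm:Linear}
For a norm-bounded label-free family $\Fcal\subset\Lcal(X)$, the following are equivalent.
\begin{enumerate}
\item[$(i)$] Every trajectory tends to zero in $X$.
\item[$(ii)$] There exist $\alpha,\gamma>0$ such that every trajectory satisfies $\|x(k)\|\le\alpha e^{-\gamma k}\|x(0)\|$ for all $k\ge0$.
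\item[$(iii)$] There exist $\kappa\in(0,1)$ and an equivalent norm $\Ncal$ on $X$, whose value at $x$ depends only on the distribution of $x$, such that $\Ncal(Tx)\le\kappa\,\Ncal(x)$ for all $T\in\Fcal$ and $x\in X$.
\end{enumerate}
\end{thm}

By $(iii)$, convergence in such a system is always certified by a meanfield Lyapunov function.

To state the nonlinear counterpart, we relabel a kernel by setting $A^\sigma(i,S):=A(\sigma(i),\sigma(S))$, and a signal by setting $a^\sigma(t):=a(t)^\sigma$. A set of kernels or signals is \emph{label-free} if it is invariant under these operations.

\begin{thm}[Uniformity principle for consensus dynamics]
\label{thm:Nonlinear}
Let $\Wcal$ be a nonempty label-free set of signals on $[0,\tau)$ with degrees at most $M$. Let $\Gcal$ consist of all concatenations of sequences of elements of $\Wcal$. If $\Gcal$ is attractive, then it is exponentially contracting.
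\end{thm}

We first treat families with bounded products. In the next two lemmas, $\Fcal$ is a label-free family on a closed relabelling-invariant subspace $Y\subset X$. We assume that all its trajectories tend to zero, and that all finite products of its elements have norm at most $C\ge1$.

\begin{lem}[Mixings preserve attractivity]
\label{lem:Mix}
For all $T_k\in\Fcal$ and all mixings $R_k$, the operators $R_kT_{k-1}\cdots R_1T_0$ have norm at most $C$ on $Y$ and converge strongly to zero.
\end{lem}

\begin{proof}
Suppose first that the $R_k$ are relabellings $U_k$. Set $W_0:=\mathrm{Id}$, $W_k:=U_k\cdots U_1$ and $T_k':=W_k^{-1}T_kW_k\in\Fcal$. Then
\[
U_kT_{k-1}\cdots U_1T_0=W_k\,T_{k-1}'\cdots T_0',
\]
and both claims follow because $W_k$ is an isometry.

In general, write $R_k=\mathbb{E}[U_k]$, where the $U_k$ are independent random relabellings taking finitely many values. For $x\in Y$,
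\[
\|R_kT_{k-1}\cdots R_1T_0x\|\le\mathbb{E}\,\|U_kT_{k-1}\cdots U_1T_0x\|.
\]
The integrand is at most $C\|x\|$ and tends to zero for every outcome. We conclude by dominated convergence.
\end{proof}

\begin{lem}[Uniform decay under bounded products]
\label{lem:Splice}
There is $n\ge1$ such that every product of $n$ elements of $\Fcal$ has norm at most $\frac12$.
\end{lem}

\begin{proof}
Otherwise, for each $n$ there is a trajectory $x^n(\cdot)$ with $\|x^n(0)\|=1$ and $\|x^n(n)\|>\frac12$. The bound on products gives
\begin{equation}
\label{eq:Slow}
\frac1{2C}\le\|x^n(k)\|\le C\qquad\text{for }0\le k\le n.
\end{equation}
By Proposition~\ref{prop:Compact} and a diagonal extraction, there is an infinite set of indices $n$ along which $(x^n(k))_n$ satisfies \eqref{eq:OneSided} for every fixed $k$. Choosing $n_0<n_1<\dots$ in this set and growing fast enough, we ensure that $n_k>k$ and
\[
\dist\big(x^{n_k}(k),\Hcal(x^{n_{k-1}}(k))\big)<\frac{2^{-k}}{4C^2}\qquad\text{for }k\ge1.
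\]

Set $w(k):=x^{n_k}(k)$, and let $T_k\in\Fcal$ be the operator used by the trajectory $x^{n_k}(\cdot)$ at step $k$. Since $T_{k-1}w(k-1)=x^{n_{k-1}}(k)$, there are mixings $R_k$ for which
\[
e(k):=R_kT_{k-1}w(k-1)-w(k)
\]
has norm less than $2^{-k}/(4C^2)$. Now consider $z(k):=R_kT_{k-1}\cdots R_1T_0\,w(0)$. One has
\[
z(k)-w(k)=\sum_{l=1}^kR_kT_{k-1}\cdots R_{l+1}T_l\,e(l),
\]
where the last term is $e(k)$. By the norm bound in Lemma~\ref{lem:Mix}, this sum has norm at most $1/(4C)$. In view of \eqref{eq:Slow}, we get $\|z(k)\|\ge1/(4C)$ for all $k$. This contradicts the strong convergence in Lemma~\ref{lem:Mix}.
\end{proof}

To remove the bound on products, we adapt the finite-dimensional argument of Berger and Wang \cite{BergerWang}, which considers the subspace of vectors with bounded orbits. This is possible because few subspaces of $X$ are stable under averaging. Given subspaces $E,F\subset\R^d$, set
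\[
Y(E,F):=\{x\in X:\ \bar x\in E,\ x_i-\bar x\in F\text{ for a.e. }i\}.
\]

\begin{lem}[Invariant subspaces]
\label{lem:Subspace}
Let $Z\subset X$ be a linear subspace, not assumed closed, such that $\Hcal(x)\subset Z$ for all $x\in Z$. Then $Z=Y(E,F)$ for some $E$ and $F$.
\end{lem}

\begin{proof}
Let $E$ be the space of constants in $Z$. Let $F$ be the space of vectors $v$ such that $fv\in Z$ for every $f\in L^\infty(I,\R)$ with zero mean. Clearly $Y(E,F)\subset Z$. Conversely, let $x\in Z$. Proposition~\ref{prop:Average}$(a)$ gives $\bar x\in E$.

Take disjoint sets $S,S'$ of measure $1/(2n)$, and let $v$ be the difference of the means of $x$ over $S$ and $S'$. Average $x$ on these two sets, and subtract the copy of the result in which they are exchanged. This shows that $(\one_S-\one_{S'})v\in Z$. Summing $n$ relabelled copies, we get $gv\in Z$, where $g$ equals $1$ on one half of $I$ and $-1$ on the other.

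Next, let $f$ be a simple function with zero mean and $|f|\le1$. Split each level set $\{f=c\}$ in proportions $(1\pm c)/2$, and assign the values $\pm1$ to the two parts. The result is a relabelling of $g$, and averaging it on the level sets of $f$ returns $f$. Thus $fv\in\Hcal(gv)$. As $\Hcal(gv)$ is closed, this extends to all $f$ with zero mean and $|f|\le1$. Hence $v\in F$.

Finally, the difference of any two points in the essential range of $x$ is a limit of such vectors $v$. It therefore lies in $F$, and $x\in Y(E,F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Linear}]
We prove that $(i)$ implies $(ii)$ for bounded label-free families on $Y=Y(E,F)$, by induction on $\dim E+\dim F$. The case $Y=\{0\}$ is trivial, and $X=Y(\R^d,\R^d)$.

Let $Y\ne\{0\}$. For $x\in Y$, let $\beta(x)\in[0,+\infty]$ be the supremum of $\|Px\|$ over all finite products $P$ of elements of $\Fcal$, including the identity. The function $\beta$ is subadditive, absolutely homogeneous, lower semicontinuous and invariant under relabellings. Hence $\beta\le\beta(x)$ on $\Hcal(x)$. By Lemma~\ref{lem:Subspace}, the $\Fcal$-invariant subspace $Y_0:=\{\beta<+\infty\}$ equals $Y(E_0,F_0)$ for some $E_0\subset E$ and $F_0\subset F$. In particular, it is closed.

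If $Y_0=\{0\}$, the norm of any nonzero vector can be doubled by some product. Repeating this produces an unbounded trajectory, contrary to $(i)$. So $Y_0\ne\{0\}$. By the Banach--Steinhaus theorem, products are uniformly bounded on $Y_0$, and Lemma~\ref{lem:Splice} yields $(ii)$ on $Y_0$.

We now write $Y=Y_0\oplus Y_1$, with
\[
Y_1:=Y(E\cap E_0^\perp,\,F\cap F_0^\perp).
\]
The associated projections are bounded and commute with relabellings. The elements of $\Fcal$ are block triangular, and their diagonal blocks on $Y_1$ form a bounded label-free family satisfying $(i)$. By induction, this family satisfies $(ii)$. In a product of $k$ elements of $\Fcal$, both diagonal blocks are then uniformly $O(e^{-\gamma k})$ for some $\gamma>0$. The off-diagonal block is a sum of $k$ terms of the same order. This proves $(ii)$ on $Y$, with rate $\gamma/2$.

Assuming $(ii)$, we follow \cite{RotaStrang} and define $\Ncal(x)$ as the supremum of $e^{\gamma k}\|x(k)\|$ over all $k\ge0$ and all trajectories issued from $x$. This norm lies between $\|\cdot\|$ and $\alpha\|\cdot\|$, is invariant under relabellings, and satisfies $\Ncal(Tx)\le e^{-\gamma}\Ncal(x)$. If $x$ and $y$ have the same distribution, matching the preimages of small cells shows that $y$ is a uniform limit of relabellings of $x$. Thus $\Ncal(x)=\Ncal(y)$, and $(iii)$ holds. That $(iii)$ implies $(i)$ is immediate.
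\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Nonlinear}]
Consider the family
\begin{equation}
\label{eq:Family}
\Fcal:=\{\Pi\,\Phi_a(\tau):a\in\Wcal\}
\end{equation}
on $L^\infty(I,\R)$. It is label-free, since $\Phi_{a^\sigma}=U\Phi_aU^{-1}$. Propagators fix constants, so $\Pi\Phi_a\Pi=\Pi\Phi_a$. The products of $k$ elements of $\Fcal$ are therefore the operators $\Pi\Phi_a(k\tau)$ with $a\in\Gcal$, and have norm at most $2$.

By Proposition~\ref{prop:Reduction}$(a)$, all trajectories of $\Fcal$ tend to zero. Theorem~\ref{thm:Linear} then gives
\[
\Dcal(\Phi_a(k\tau)f)\le2\|\Pi\Phi_a(k\tau)\Pi f\|\le2\alpha e^{-\gamma k}\Dcal(f),
\]
and Proposition~\ref{prop:Reduction}$(b)$ applies.
\end{proof}

\section{Exponential diameter decay for cohesion-persistent topologies}
\label{sec:Criterion}

We now turn to classes defined by a condition on averaged interactions, for which attractivity can be decided explicitly.

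\begin{Def}[Cohesion coefficient]
Let $A$ be a kernel of degree at most $1$, and let $\eps\in(0,1]$. A set $S$ is \textnormal{$\eps$-isolated} if its \textnormal{core}
\[
\widehat S:=\{i\in S:\ A(i,I\setminus S)\le\eps\}
\]
satisfies $|\widehat S|>0$ and $|S\setminus\widehat S|\le\eps$. The \textnormal{cohesion coefficient} $\chi(A)$ is the infimum of those $\eps$ for which there exist two disjoint $\eps$-isolated sets.
\end{Def}

Given a set $\Ccal$ of kernels, let $\Gcal(\tau,M,\Ccal)$ be the class of signals with degrees at most $M$ such that
\[
\bar A_k:=\frac1\tau\int_{k\tau}^{(k+1)\tau}a(s)\,\dd s\in\Ccal\qquad\text{for all integers }k\ge0.
\]

\begin{thm}[Characterisation of label-free persistence conditions]
\label{thm:Criterion}
Let $\Ccal$ be a nonempty label-free set of kernels of degree at most $1$. Let $\tau>0$ and $M\ge2$. The following are equivalent.
\begin{enumerate}
\item[$(i)$] The class $\Gcal(\tau,M,\Ccal)$ is attractive.
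\item[$(ii)$] The class $\Gcal(\tau,M,\Ccal)$ is exponentially contracting.
\item[$(iii)$] One has $\inf_{A\in\Ccal}\chi(A)>0$.
\end{enumerate}
\end{thm}

The sufficiency of $(iii)$ uses neither the symmetry of $\Ccal$ nor the bound $M\ge2$, and comes with an explicit rate. As in finite dimension \cite{Moreau}, we follow the agents that remain close to the extreme values.

\begin{lem}[Diameter decay under cohesion persistence]
\label{lem:Sufficient}
Suppose that $\chi>\eps>0$ on $\Ccal$, and fix $\rho>0$. Set $n:=\lceil1/\eps\rceil$ and $c:=e^{-C_\phi M\tau}\min\{1,c_\phi\tau\}$. Then every solution driven by $a\in\Gcal(\tau,M,\Ccal)$ with $\Dcal(x^0)\le\rho$ satisfies
\[
\Dcal(x(n\tau))\le\big(1-\tfrac12(c\eps)^n\big)\Dcal(x^0).
\]
\end{lem}

\begin{proof}
Take a unit vector $e$ such that $\langle x^0,e\rangle$ is not constant. Normalise $\langle x,e\rangle$ affinely into a function $u$ whose initial essential infimum and supremum are $0$ and $1$. Both $u$ and $1-u$ are nonnegative solutions of the linear system with the signal $b$ of \eqref{eq:Compare}. Write $u^k:=u(k\tau)$. Keeping the first two terms of \eqref{eq:Series}, with $\Lambda=C_\phi M$, gives
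\[
u^{k+1}\ge c\,(u^k+\bar A_ku^k),
\]
and the same holds for $1-u$.

Put $\theta_k:=\frac12(c\eps)^k$, and consider the disjoint sets
\[
S_k^0:=\{u^k<\theta_k\},\qquad S_k^1:=\{1-u^k<\theta_k\}.
\]
If $i\in S_{k+1}^0$, then $u^k_i+(\bar A_ku^k)_i<\eps\theta_k$. Hence $i\in S_k^0$ and $\bar A_k(i,I\setminus S_k^0)\le\eps$. The same reasoning applies to $1-u$. So for $l=0,1$, the set $S_{k+1}^l$ lies in the core of $S_k^l$ relative to $\bar A_k$.

Since these sets decrease with $k$, there is $k<n$ such that
\[
|S_k^0\setminus S_{k+1}^0|+|S_k^1\setminus S_{k+1}^1|\le1/n\le\eps.
\]
If $S_n^0$ and $S_n^1$ both had positive measure, then $S_k^0$ and $S_k^1$ would be $\eps$-isolated, contradicting $\chi(\bar A_k)>\eps$. Therefore $\Dcal(u^n)\le1-\theta_n$, and the result follows as $e$ is arbitrary.
\end{proof}

\begin{lem}[Lasting disagreement without cohesion]
\label{lem:Necessary}
Under the assumptions of Theorem~\ref{thm:Criterion}, if $\inf_{\Ccal}\chi=0$, then $\Gcal(\tau,M,\Ccal)$ is not attractive.
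\end{lem}

\begin{proof}
There are kernels $A_k\in\Ccal$ with disjoint $\eps_k$-isolated sets $S_k^0,S_k^1$, where $\eps_k\to0$. We may assume that the measures of these sets converge. Put $\delta_k:=2^{-k}/32$ for $k\ge0$. After a further extraction, we have
\begin{equation}
\label{eq:Cores}
\tau\eps_k\le\delta_k,\qquad|\widehat S_k^l|\ge(1-\delta_k)|S_{k+1}^l|\quad(l=0,1).
\end{equation}
Indeed, if $|S_k^l|$ has a positive limit, the measure of the core has the same limit, and it suffices to select late enough terms. If the limit is zero, it suffices to select each term far enough beyond the previous one, since cores have positive measure.

Define a signal on $[0,\tau)$ as follows. During the first half of the window, the agents $i\in\widehat S_k^0\cup\widehat S_k^1$ use the weights $2A_k(i,\cdot)$ and all other agents are at rest. During the second half, the roles are exchanged. This signal has degree at most $2$ and average $A_k$. Let $P_k$ be its linear propagator over the window.

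Suppose that $0\le f\le1$, and that $|f-l|\le h$ on $S_k^l$ for $l=0,1$. During the first half of the window, the restriction to $S_k^l$ of the solution issued from $f$ solves a linear consensus system on $S_k^l$, with a source term bounded by $2\eps_k$. During the second half, the cores do not move. Hence $|P_kf-l|\le h+\tau\eps_k$ on $\widehat S_k^l$. By \eqref{eq:Cores} and Proposition~\ref{prop:Average}$(b)$, there is a mixing $R_{k+1}$ such that
\[
|R_{k+1}P_kf-l|\le h+4\delta_k\qquad\text{on }S_{k+1}^l,\quad l=0,1.
\]

We iterate this construction from $f:=\one_{S_0^1}$ and $h=0$. Since $\sum_k4\delta_k=\frac14$, we obtain
\[
\Dcal(R_kP_{k-1}\cdots R_1P_0f)\ge\tfrac12\qquad\text{for all }k\ge1.
\]
Let $\Fcal$ be the family \eqref{eq:Family} built from the windows of $\Gcal(\tau,M,\Ccal)$. It is label-free and has bounded products. If the class were attractive, all trajectories of $\Fcal$ would tend to zero by Proposition~\ref{prop:Reduction}$(a)$. As $\Pi$ commutes with mixings, the last display would then contradict Lemma~\ref{lem:Mix}.
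\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Criterion}]
Lemma~\ref{lem:Necessary} shows that $(i)$ implies $(iii)$. Iterating Lemma~\ref{lem:Sufficient} shows that $(iii)$ implies $(ii)$, and $(ii)$ plainly implies $(i)$.
\end{proof}

We close this section by comparing $\chi$ with the classical quantities. The scrambling coefficient $\eta(A)$ is the essential infimum over $(i,j)$ of the mass of $\min\{A(i,\cdot),A(j,\cdot)\}$. A graphon is balanced if its in- and out-degrees coincide almost everywhere. Its algebraic connectivity $\lambda_2(A)$ is then the largest constant such that, for all $f\in L^2(I,\R)$,
\[
\frac12\int_I\int_I|f_i-f_j|^2A(i,\dd j)\,\dd i\ge\lambda_2(A)\Vcal(f).
\]

\begin{prop}[Lower bounds on the cohesion]
Let $A$ be a kernel of degree at most $1$.
\begin{enumerate}
\item[$(a)$] One has $\chi(A)\ge\eta(A)/2$.
\item[$(b)$] If $A$ is a balanced graphon, then $\chi(A)\ge\lambda_2(A)^2/5$.
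\item[$(c)$] Let $A$ be the step kernel of an $N$-agent network. Suppose that some vertex $r$ with $w_{rr}\ge\delta$ can be reached from every vertex along arcs $p\to q$ with $w_{pq}\ge\delta$. Then $\chi(A)\ge\frac12\min\{\delta,1/N\}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $S,S'$ be disjoint $\eps$-isolated sets, with $|S|\le\frac12$.

$(a)$ For $i$ and $j$ in their respective cores, the mass of $\min\{A(i,\cdot),A(j,\cdot)\}$ is at most $A(i,I\setminus S)+A(j,S)\le2\eps$.

$(b)$ Testing with indicators and using balance gives
\[
\int_BA(i,I\setminus B)\,\dd i\ge\lambda_2|B|(1-|B|)
\]
for every set $B$. Taking $B$ small shows that $\lambda_2\le A(i,I)\le1$ almost everywhere. For almost every $i\in\widehat S$, we deduce that $|S|\ge A(i,S)\ge\lambda_2-\eps$. The choice $B=S$ now gives $2\eps\ge\lambda_2(\lambda_2-\eps)/2$, whence $\lambda_2^2\le5\eps$.

$(c)$ Suppose that $\eps<\frac12\min\{\delta,1/N\}$. If $\widehat S$ meets $I_p$ and $w_{pq}\ge\delta$, then $N\delta|I_q\setminus S|\le\eps$. So $S$ covers more than half of $I_q$, and $\widehat S$ meets $I_q$. Following a path to $r$, and then its loop, we see that $S$ covers more than half of $I_r$. The same is true of $S'$, which is impossible.
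\end{proof}

Thus the graphon versions of both persistence conditions of \cite{BS} yield exponential decay of the diameter for the nonlinear model. The constants depend only on $\tau$, $\phi$, $\rho$ and the persistence level. In case $(b)$, only the window averages need to be balanced.

\section{Exponential stability for finitely many generators}
\label{sec:Modes}

In this section we drop all symmetry, and work with shift-invariant weak-$^\star$ compact classes as in \cite{BS}. The signals have finitely many components, but the operators that they drive need not be compact.

\begin{thm}[Uniformity principle for compact classes]
\label{thm:Modes}
Let $\Ucal\subset L^\infty(\R_+,\R^m)$ be weak-$^\star$ compact and invariant under positive time shifts.
\begin{enumerate}
\item[$(a)$] Let $B_1,\dots,B_m\in\Lcal(X)$. Suppose that every solution of
\[
\dot x(t)=\sum_{l=1}^mu_l(t)B_l\,x(t),\qquad u\in\Ucal,
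\]
tends to zero in $X$. Then there exist $\alpha,\gamma>0$ such that all of them satisfy $\|x(t)\|\le\alpha e^{-\gamma t}\|x(0)\|$.
\item[$(b)$] Let $A_1,\dots,A_m$ be kernels of finite degree, and suppose that the elements of $\Ucal$ are nonnegative. If the class of signals $\sum_lu_l(\cdot)A_l$ with $u\in\Ucal$ is attractive, then it is exponentially contracting.
\end{enumerate}
\end{thm}

Like Lotz \cite{Lotz}, we rely on the theorems of Grothendieck and Dunford--Pettis. Up to an equivalent norm, $X$ is a scalar $L^\infty$ space. We identify it with $C(\Omega)$, where $\Omega$ is its Stone space, so that $X^*$ consists of Radon measures. Grothendieck's theorem \cite{Grothendieck} states that weak-$^\star$ null sequences in $X^*$ are weakly null. We use it in the following form.

\smallskip
\noindent\textbf{(G)} \emph{Let $(\nu_k)\subset X^*$ be weak-$^\star$ null and let $(f_k)\subset C(\Omega)$ be bounded. If $\int|f_k|\,\dd|\nu_l|\to0$ as $k\to+\infty$ for each fixed $l$, then $\langle\nu_k,f_k\rangle\to0$.}
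\smallskip

To see this, set $\nu:=\sum_l2^{-l}|\nu_l|$. The densities of the $\nu_k$ are weakly null in $L^1(\nu)$, and hence uniformly integrable by the Dunford--Pettis theorem. The claim follows, since $(f_k)$ is bounded and tends to zero in $L^1(\nu)$.

\begin{lem}[From strong to norm decay]
\label{lem:Lotz}
Let $(Q_k)_{k\ge0}\subset\Lcal(X)$, and set $Q(n,k):=Q_{n-1}\cdots Q_k$ for $n>k$. Suppose that these products have norm at most $C\ge1$, and that $Q(n,k)\to0$ strongly as $n\to+\infty$ for every $k$. Then $\inf_n\|Q(n,0)\|=0$.
\end{lem}

\begin{proof}
Suppose that $\|Q(n,0)\|>c>0$ for all $n$, and put $\eps:=c/(4C)$.

\paragraph*{Step 1 -- Domination by a measure}
We claim that there are $k\ge1$ and a nonnegative Radon measure $\lambda$ such that
\begin{equation}
\label{eq:Domination}
\|Q(k,0)f\|\le\eps\|f\|+\int|f|\,\dd\lambda\qquad\text{for all }f\in X.
\end{equation}
If not, we can choose recursively unit vectors $f_k\in X$ and $\xi_k\in X^*$ such that $\nu_k:=Q(k,0)^*\xi_k$ satisfies
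\[
\langle\nu_k,f_k\rangle>\eps+k\sum_{l<k}\int|f_k|\,\dd|\nu_l|.
\]
The sequence $(\nu_k)$ is weak-$^\star$ null, and $\int|f_k|\,\dd|\nu_l|\le C/k$ for $l<k$. This contradicts (G).

\paragraph*{Step 2 -- Conclusion}
Fix $k$ and $\lambda$ as in \eqref{eq:Domination}, and write $P:=Q(k,0)$. For $n>k$, choose unit vectors $g_n\in X$ and $\zeta_n\in X^*$ with $\langle\zeta_n,Q(n,0)g_n\rangle>c$. The measures $\mu_n:=Q(n,k)^*\zeta_n$ are weak-$^\star$ null and have norm at most $C$.

Choose $n_1<n_2<\dots$ such that $(g_{n_l})$ converges weakly in $L^2(\lambda)$ and $\langle\mu_{n_{l+1}},Pg_{n_l}\rangle\to0$. The differences $z_l:=g_{n_{l+1}}-g_{n_l}$ have norm at most $2$, are weakly null in $L^2(\lambda)$, and satisfy
\begin{equation}
\label{eq:Pairing}
\liminf_{l\to+\infty}\ \langle\mu_{n_{l+1}},Pz_l\rangle\ge c.
\end{equation}

For each $\omega\in\Omega$, we have $\limsup_l|Pz_l(\omega)|\le2\eps$. Otherwise, along a subsequence, $Pz_l(\omega)$ would have constant sign and modulus at least some $\eps'>2\eps$. By Mazur's lemma, convex combinations of the corresponding $z_l$ tend to zero in $L^1(\lambda)$, which contradicts \eqref{eq:Domination}.

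Let $h_l$ be the difference between $Pz_l$ and its truncation to $[-2\eps,2\eps]$. These continuous functions are uniformly bounded and tend to zero pointwise. By dominated convergence and (G), we get $\langle\mu_{n_{l+1}},h_l\rangle\to0$. The left-hand side of \eqref{eq:Pairing} is therefore at most $2\eps C=c/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Modes}]
In case $(a)$, let $T(u)$ be the propagator over $[0,1]$. In case $(b)$, let $T(u):=\Pi\Phi_a(1)$ with $a=\sum_lu_lA_l$, acting on scalar functions.

The set $\Ucal$ is bounded and metrisable, and $u\mapsto T(u)$ is continuous for the operator norm. Indeed, the Dyson series of the propagator converges uniformly on $\Ucal$. Its terms are finite sums of fixed operators multiplied by iterated integrals of $u$. These integrals depend continuously on $u$, by induction on their order: if $u^n$ converges weakly-$^\star$ to $u$ and $g^n\to g$ uniformly, then the primitives of $u^n_lg^n$ converge uniformly on $[0,1]$ to that of $u_lg$.

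Let $\vartheta$ be the shift by one time unit, which is continuous on $\Ucal$, and put
\[
P(n,u):=T(\vartheta^{n-1}u)\cdots T(u).
\]
For each $u$, these operators converge strongly to zero. This is the hypothesis in case $(a)$, and follows from Proposition~\ref{prop:Reduction}$(a)$ in case $(b)$.

Call a closed set $Z\subset\Ucal$ with $\vartheta Z\subset Z$ \emph{slow} if, for every $n\ge1$, some $u\in Z$ satisfies $\|P(n,u)\|\ge\frac12$. On a closed invariant set that is not slow, $\|P(n,\cdot)\|$ decays at a uniform exponential rate. Suppose that $\Ucal$ is slow. By compactness, the intersection of a chain of slow sets is slow. Zorn's lemma thus provides a minimal slow set $Z$.

The function $u\mapsto\sup_n\|P(n,u)\|$ is lower semicontinuous, and it is finite by the Banach--Steinhaus theorem. By Baire's theorem, it is bounded on a nonempty relatively open set $O\subset Z$. The points of $Z$ whose orbit never meets $O$ form a proper closed invariant subset $Z'$, which is not slow.

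Let $u\in Z$. If its orbit visits $O$ finitely often, then it enters $Z'$, and $\|P(n,u)\|\to0$. If it visits $O$ at times $t_0<t_1<\dots$, then Lemma~\ref{lem:Lotz} applies to $Q_k:=P(t_{k+1}-t_k,\vartheta^{t_k}u)$. In both cases, $\|P(n,u)\|<\frac12$ for some $n\ge1$.

By continuity and compactness, this $n$ can be chosen below a bound $n_0$ that is independent of $u\in Z$. Every product $P(k,u)$ with $u\in Z$ then splits into at least $k/n_0-1$ blocks of norm less than $\frac12$, and a uniformly bounded remainder. This contradicts the slowness of $Z$.

Hence $\Ucal$ is not slow. This proves $(a)$, because propagators are uniformly bounded on unit intervals. Statement $(b)$ follows from Proposition~\ref{prop:Reduction}$(b)$.
\end{proof}

The proof of $(a)$ applies unchanged to $L^\infty$ of any $\sigma$-finite measure space, and in particular to countable networks with states in $\ell^\infty$.

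\section{Failure of the principle for general classes and other norms}
\label{sec:Counter}

Our first example shows that the symmetry in Theorem~\ref{thm:Nonlinear} cannot be replaced by weak-$^\star$ compactness. It also shows that Theorem~\ref{thm:Modes} does not extend to countably many generators. Throughout this section, $d=1$ and $\phi\equiv1$.

\begin{prop}[Weak-$^\star$ compactness does not suffice]
There is a convex class of symmetric graphon signals, weak-$^\star$ compact in $L^\infty(\R_+\times I^2)$ and stable under shifts and concatenations, that is attractive but not exponentially contracting.
\end{prop}

\begin{proof}
Let $(r_n)_{n\ge1}$ be the Rademacher functions. Consider the signals with density
\[
\frac12+\frac12\sum_{n\ge1}\Big(1-\frac1n\Big)u_n(t)\,r_n(i)\,r_n(j),
\]
where $u_n\ge0$ and $\sum_nu_n\le1$. The set of such $(u_n)$ is compact for the product of the weak-$^\star$ topologies. For $g\in L^1(\R_+\times I^2)$, let $g_n(t)$ be the pairing of $g(t)$ with $r_n\otimes r_n$. Then $\int\sup_{n>m}|g_n(t)|\,\dd t\to0$ by dominated convergence. The signal thus depends continuously on $(u_n)$, and the class is compact. Convexity and the stability properties are clear.

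Set $c_n:=\int_Ir_nx^0$ and $\theta_n(t):=(1-\frac1n)\int_0^tu_n$. The solution satisfies
\[
\Pi x(t)=e^{-t/2}\Big(\Pi x^0+\sum_{n\ge1}\big(e^{\theta_n(t)/2}-1\big)c_nr_n\Big).
\]
Since $\sum_n(e^{\theta_n(t)/2}-1)\le e^{t/2}$, we get for every $m$ that
\[
\|\Pi x(t)\|\le e^{-t/2}\|\Pi x^0\|+\sum_{n\le m}|c_n|e^{-t/(2n)}+\sup_{n>m}|c_n|.
\]
As $c_n\to0$, the class is attractive. However, for $u_n\equiv1$ and $x^0=r_n$, the decay rate is exactly $1/(2n)$.
\end{proof}

The second example explains the special role of the diameter. We call a norm $\Ncal$ on $L^\infty(I,\R)$ \emph{monotone} if $|f|\le|g|$ implies $\Ncal(f)\le\Ncal(g)$. The $L^2$-norm, which corresponds to the variance, is one instance.

\begin{prop}[Only the supremum norm obeys the principle]
There is a class $\Gcal$ of symmetric graphon signals as in Theorem~\ref{thm:Nonlinear} with the following property. Let $\Ncal$ be any monotone relabelling-invariant norm that is not equivalent to $\|\cdot\|$. Then $\Ncal(\Pi x(t))\to0$ along every solution, but no estimate $\Ncal(\Pi x(t))\le\alpha e^{-\gamma t}\Ncal(\Pi x^0)$ with $\gamma>0$ holds for all solutions.
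\end{prop}

\begin{proof}
Let $\Wcal$ consist of the constant signals with density $\sigma(i)\sigma(j)$, where $\sigma$ is a relabelling. Such a density is at least $\eps^2$ outside a set of measure $2\eps$. Along every solution, we therefore have
\[
\frac{\dd}{\dd t}\Vcal(x(t))\le-2\eps^2\big(\Vcal(x(t))-\eps\,\Dcal(x^0)^2\big)
\]
for each $\eps\in(0,1)$, so that $\Vcal(x(t))\to0$.

By monotonicity, $\Ncal\le\Ncal(\one)\|\cdot\|$. If $\Ncal(\one_S)$ were bounded away from zero over sets of positive measure, the two norms would be equivalent. By monotonicity and invariance, it follows that $\Ncal(\one_S)\to0$ as $|S|\to0$. Since $\Pi x(t)$ is bounded and tends to zero in measure, we obtain $\Ncal(\Pi x(t))\to0$.

Finally, take the constant signal with density $ij$, and $x^0=\one_S$ with $S=[0,1/n]$. The mean remains equal to $1/n$, and $x_i(t)\ge1-t/n$ on $S$. As $\Ncal(\one)\le n\,\Ncal(\one_S)$, we have $\Ncal(\Pi x^0)\le2\Ncal(\one_S)$. Hence
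\[
\Ncal(\Pi x(t))\ge\frac12\Big(1-\frac{1+t}{n}\Big)\Ncal(\Pi x^0).
\]
Letting $n\to+\infty$ for fixed $t$ rules out any uniform exponential estimate.
\end{proof}

\end{document}
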